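# Asymptotically Minimal Schedule Preview for Sampled-Data Boundary Control of a Class of Reaction-Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to leading order, how early the sampling instants must be announced to a boundary controller of a 1-D constant-coefficient reaction-diffusion PDE with Robin actuation. The input passes through a zero-order hold, and the sampling schedule is arbitrary apart from a bound $T$ on its gaps. Let $S=\sum\tanh(a_nT/2)$, summed over the unstable eigenvalues $a_n$. It is shown that the minimal preview time for exponential stabilization is $T\big(S+O(1+\sqrt S\ln^{3/2}(2+S))\big)$, with an absolute implied constant. The upper bound is achieved by an observer-based predictive controller that reads only samples of the collocated output. The lower bound holds for all deterministic controllers, including nonlinear ones with access to the full state. The same law is proved for prescribed decay rates, and for single-input finite-dimensional plants whose slow poles are real, simple and controllable.

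## 1 Introduction

When a control loop shares a processor or a network with other tasks, its update instants are often set by an external scheduler. Aperiodic sampled-data control therefore seeks stability under every schedule whose gaps do not exceed a given diameter $T$ [1]. The controller must then choose each input value without knowing how long it will be held. A scheduler can reduce this uncertainty by announcing its decisions in advance, at the price of committing its resources earlier.

Periodic sampled-data control of infinite-dimensional systems is treated in [2]. For parabolic PDEs, stability under all schedules of small diameter is obtained by small-gain arguments in [3] and by matrix inequalities in [4]. The authors of [5] prove such a result for observer-based backstepping with collocated sensing and Robin actuation. The diameter certified in their example is about $8\times10^{-4}$ s, and they also develop an event-triggered design, in which the controller chooses the instants. Recent works give stability conditions for impulsive systems on Banach spaces [6] and event-triggered designs for semigroups with bounded input and output operators [7].

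Advance knowledge of time variations has mainly been studied in finite dimensions. Gains that depend on the coming sampling interval are designed in [8]. Synthesis conditions for switched systems with a given look-ahead horizon appear in [9], and look-ahead for switching delays is examined in [10]. A critical disturbance preview for a class of safety problems is found in [11]. Limits that hold for all controllers are known for finite data rates [12] and for scalar plants with random actuation gains [13]. To our knowledge, the preview that a plant requires under aperiodic sampling has not been determined.

Two extreme cases are clear. If $T$ is small enough, no preview is needed [3,5]. If the controller knows as many future instants as there are unstable modes, it can annihilate those modes for any $T$. Between these extremes, a sharp answer requires a design that works for every schedule and a matching obstruction that applies to every controller.

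This paper provides both for the plant of [5], without the restriction on the Robin coefficient imposed there. We prove that the minimal preview time $H^*$ satisfies

$$
H^*=(1+o(1))\;T\sum_{a_n>0}\tanh\frac{a_nT}{2}
$$

as the sum tends to infinity, uniformly in $T$ and in the plant parameters (Theorem 3). Thus a mode that grows strongly between samples costs one sampling interval of preview, while a weakly unstable mode costs about $a_nT/2$ of an interval. The lower bound uses only two gap lengths, whose ratio tends to one.

The proofs reduce both directions to one question: after how many closely spaced zeros can an exponential sum still dominate its own future values? We use classical comparison arguments for Descartes systems [14,15]. For equal exponents, the threshold is the length of the saturated region of the Meixner polynomials (see [16] for this notion). The sine factor that discrete orthogonal polynomials exhibit in such regions motivates the construction in Section 4.

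Section 2 formulates the problem. Section 3 presents the controller, and Section 4 proves the obstruction. Section 5 derives the minimal preview and its consequences, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the norm of $L^2(0,1)$, $|\cdot|$ is the Euclidean norm, $u[t]=u(\cdot,t)$, and $x_+=\max\{x,0\}$. The Chebyshev polynomial of degree $m$ is $\mathsf T_m$. In proofs, $C$ denotes constants that may depend on the plant and the design, but not on time, the schedule or the initial data.

## 2 Problem Formulation and Preliminaries

Consider the plant

$$
u_t=\varepsilon u_{xx}+\lambda u,\qquad u(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t),\tag{1}
$$

with $\varepsilon,\lambda,q>0$ and $u[0]\in L^2(0,1)$. A *$T$-schedule* is a sequence $0=t_0<t_1<\cdots$ with $t_j\to\infty$ and $t_{j+1}-t_j\le T$. The input is $U(t)=U_j$ on $[t_j,t_{j+1})$. By [3, Corollary 2.2], there is a unique solution, continuous in $L^2(0,1)$, with $u[t]\in C^2([0,1])$ for $t>0$.

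Let $\nu_n\in((n-\frac12)\pi,n\pi)$ solve $\nu\cot\nu=-q$. The normalized multiples $\phi_n$ of $\sin(\nu_nx)$ form an orthonormal basis, with $|\phi_n|\le\sqrt2$. The coefficients $u_n(t)=\int_0^1u(x,t)\phi_n(x)\,dx$ obey

$$
\dot u_n=a_nu_n+\beta_nU,\qquad a_n=\lambda-\varepsilon\nu_n^2,\qquad \beta_n=\varepsilon\phi_n(1)\ne0.\tag{2}
$$

### 2.1 Controllers with Preview

**Definition 1.** A *controller with preview $H\ge0$* is any sequence of maps that give $U_j$ as a function of $u[0]$ and of the set $\{t_i:t_i\le t_j+H\}$. For $\sigma\ge0$, the *minimal preview* $H^*(T,\sigma)$ is the infimum of those $H$ for which there are such a controller and constants $M>0$, $\sigma_1>\sigma$ with

$$
\|u[t]\|\le Me^{-\sigma_1t}\|u[0]\|,\qquad t\ge0,
$$

for all $u[0]$ and all $T$-schedules.

No linearity or regularity is required of the maps, so all deterministic state and output feedbacks with memory are included. Exponential stabilization is the case $\sigma=0$. Let $N$ be the number of eigenvalues with $a_n\ge-\sigma$, and define

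$$
S=S(T,\sigma):=\sum_{n\ge1}\tanh\frac{(a_n+\sigma)_+T}{2}.\tag{3}
$$

### 2.2 Comparison of Exponential Sums

For $b\in\mathbb R^n$, let $E(b)$ be the real solution space of $\prod_i(d/dt+b_i)f=0$. For distinct $b_i$, it is spanned by the functions $e^{-b_it}$. We use two classical facts [15, Chapter 3].

- A nonzero $f\in E(b)$ has at most $n-1$ real zeros, counted with multiplicity. Hence interpolation at any $n$ distinct points is uniquely solvable.
- If $b_1<\dots<b_n$ and a nonzero $f\in E(b)$ has $n-1$ real zeros, then its coefficients are nonzero and alternate in sign.

For a set $Z$ of $n-1$ nonzero reals, let $F_{b,Z}\in E(b)$ be the function that vanishes on $Z$ and equals $1$ at $0$. The next lemma is a variant of the comparison theorems in [14,15].

**Lemma 1.** *Let $b_1<\dots<b_n$.*

*(i) If $\tilde b_1<\dots<\tilde b_n$ and $\tilde b_i\ge b_i$ for all $i$, then $|F_{\tilde b,Z}(t)|\le|F_{b,Z}(t)|$ for $t\ge0$. The reverse inequality holds for $t\le0$.*

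*(ii) Let $0<d_1<\dots<d_r$ and $\tilde d_1<\dots<\tilde d_r$, with $\tilde d_l\ge d_l$. Let $\Sigma\subset(0,\infty)$ be infinite, and let $\psi:\Sigma\to(0,\infty)$. Suppose that some $g\in E(b)$ satisfies $g(0)=1$, $|g|\le\psi$ on $\Sigma$, and $g(-d_l)=0$ for all $l$. Then some $\tilde g\in E(b)$ satisfies the same conditions with $\tilde d_l$ in place of $d_l$.*

*Proof:* (i) Moving the exponents one at a time, largest first, we may assume that only $b_i$ changes. Write $F=F_{b,Z}$ and $\tilde F=F_{\tilde b,Z}$. The difference $F-\tilde F$ involves $n+1$ exponents and vanishes on $Z\cup\{0\}$. These zeros are therefore simple, there are no others, and its coefficients alternate. Its $i$-th coefficient equals that of $F$, so its first coefficient has the sign of that of $F$. Thus $(F-\tilde F)F$ is positive near $+\infty$ and changes sign only at $0$. Since $F\tilde F\ge0$ everywhere, (i) follows.

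(ii) First move one negative point $z$ of a set $Z$ to $\tilde z<z$, without meeting another point of $Z$. Let $F,\tilde F$ be the corresponding functions. The zeros of $F-\tilde F$ are simple and form the set $(Z\setminus\{z\})\cup\{0\}$. Hence $(F-\tilde F)\tilde F$ changes sign only at $\tilde z$ and $0$. It is negative at $z$, so $|\tilde F|\le|F|$ on $[0,\infty)$. Repeating this, leftmost point first, gives the same inequality when several negative points move left.

Now take distinct $y_1,\dots,y_{n-r}\in\Sigma$. Let $F_i$ equal $1$ at $0$ and vanish at all $-d_l$ and at the $y_k$ with $k\ne i$. Define $\tilde F_i$ in the same way using $\tilde d_l$. Evaluating $g=\sum_ig(y_i)F_i/F_i(y_i)$ at $0$ gives

$$
1\le\sum_i\frac{\psi(y_i)}{|F_i(y_i)|}\le\sum_i\frac{\psi(y_i)}{|\tilde F_i(y_i)|}=:c.
$$

Therefore $c^{-1}\sum_i\psi(y_i)\tilde F_i/|\tilde F_i(y_i)|$ satisfies the required equalities, and it satisfies the bounds at $y_1,\dots,y_{n-r}$. The equalities define an affine space of dimension $n-r-1$. Each bound defines a closed convex subset of it, and any $n-r$ of these subsets have a nonempty compact intersection. Helly's theorem yields $\tilde g$. ∎

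## 3 Observer-Based Sampled-Data Boundary Control with Preview

The result of this section is Theorem 1. It rests on the following estimate, in which the number of exponents plays no role.

**Lemma 2.** *Let $b_1,\dots,b_n>0$, $S_b=\sum_i\tanh(b_i/2)$ and $\kappa\in(0,1)$. Let the integer $r$ satisfy*

$$
r>1+(1+2\kappa)\Big(S_b+\frac1{2\kappa}\ln\frac4\kappa\Big).\tag{4}
$$

*If $f\in E(b)$ vanishes at $-d_1,\dots,-d_r$, where $0<d_1<\dots<d_r$ and $d_l\le l$, then $|f(0)|\le\frac12\sup_{t\ge0}|f(t)|$.*

*Proof:* If $r\ge n$, then $f=0$. Otherwise, fix $n$ interpolation points that include the $-d_l$. The interpolant of $f$ at these points depends continuously on $b$, uniformly on $[0,\infty)$. We may therefore assume that the $b_i$ are distinct.

Suppose the claim fails. Lemma 1(ii) then gives $g=\sum_ic_ie^{-b_it}$ with $g(0)=1$, $g(-1)=\dots=g(-r)=0$, and $|g(l)|\le2$ for all integers $l\ge0$. Consider the rational function

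$$
R(z)=\sum_i\frac{c_i}{1-e^{-b_i}z}.
$$

It equals $\sum_{l\ge0}g(l)z^l$ for $|z|<1$, and $-\sum_{l\ge1}g(-l)z^{-l}$ for large $|z|$. Hence $|R(z)|\le4/(1-|z|^2)$ in the unit disc, and $R(z)=O(z^{-r-1})$ at infinity. Put $s_i=\tanh(b_i/2)$ and

$$
\Psi(w)=(w+1)^{-2}R\Big(\frac{w-1}{w+1}\Big).
$$

Then $\Psi(1)=1/4$, $\Psi(\infty)=0$, and $|\Psi|\le1/\kappa$ on the line $\operatorname{Re}w=\kappa$. The function $\Psi$ has a zero of order at least $r-1$ at $-1$. Its only possible poles are simple ones at the points $-1/s_i$.

Substitute $w(\xi)=\kappa+\xi-\kappa/\xi$. This map fixes $1$ and sends the imaginary axis into that line. For $d\ge1$, the equation $w(\xi)=-d$ has one negative root and one positive root $\xi(d)$. The latter decreases in $d$ and satisfies $\xi(d)=\kappa/(\xi(d)+\kappa+d)$. Writing $\xi_*=\xi(1)$ and $\xi_i=\xi(1/s_i)$, we obtain

$$
\xi_i<\xi_*<\kappa,\qquad \xi_i\le\kappa s_i,\qquad \xi_*\ge\frac{\kappa}{1+2\kappa}.
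$$

Convexity gives $\operatorname{artanh}\xi_i\le(1+2\kappa)s_i\operatorname{artanh}\xi_*$.

The rational function

$$
\Psi(w(\xi))\Big(\frac{\xi+\xi_*}{\xi-\xi_*}\Big)^{r-1}\prod_i\frac{\xi-\xi_i}{\xi+\xi_i}
$$

has no pole in the closed right half-plane or at infinity, and is bounded by $1/\kappa$ on the imaginary axis. The maximum principle at $\xi=1$ yields

$$
2\big(r-1-(1+2\kappa)S_b\big)\operatorname{artanh}\xi_*\le\ln(4/\kappa).
$$

This contradicts (4). ∎

### 3.1 The Controller

If $N=0$, the input $U=0$ shows that $H^*=0$. Let $N\ge1$, and fix an integer $1\le r\le N$ such that either $r=N$ or

$$
r>1+(1+2\kappa)\Big(S+\tanh\frac{\sigma T}2+\frac1{2\kappa}\ln\frac4\kappa\Big)\quad\text{for some }\kappa\in(0,1).\tag{5}
$$

Let $H>rT$, and put $a_0=0$. By continuity, we can choose $T'>T$ and $\sigma'\in(\sigma,-a_{N+1})$ such that $rT'\le H$ and, unless $r=N$, the positive exponents $(a_n+\sigma')T'$, $0\le n\le N$, satisfy (4). The controller has three components.

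**(a) Selection of instants.** Let $\eta=T'-T$. After each update, the controller leaves the input unchanged until the first sampling instant that is at least $\eta$ later. In the rest of this section, $t_j$ denotes the selected instants. Their gaps lie in $[\eta,T']$, so $t_{j+1},\dots,t_{j+r}$ are known at time $t_j$.

**(b) The observer.** The estimate $\hat u$ solves (1) with the same input and any $\hat u[0]\in L^2(0,1)$. At the instants $t_j$ with $j=N,2N,\dots$, the function $\sum_{n=1}^N\gamma_n\phi_n$ is added to $\hat u$, where

$$
\sum_{n=1}^N\phi_n(1)e^{a_n(t_i-t_j)}\gamma_n=u(1,t_i)-\hat u(1,t_i^-),\qquad j-N<i\le j.\tag{6}
$$

**(c) The control action.** Let

$$
A=\begin{pmatrix}\operatorname{diag}(a_1,\dots,a_N)&\beta\\0&0\end{pmatrix},\qquad \beta=(\beta_1,\dots,\beta_N)^\top,\qquad B=(0,\dots,0,1)^\top.
$$

The vector $\zeta=(u_1,\dots,u_N,U)^\top$ satisfies $\dot\zeta=A\zeta$ between updates and jumps by $B(U_j-U_{j-1})$ at $t_j$, where $U_{-1}=0$. The pair $(A,B)$ is controllable by (2). Hence

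$$
c\mapsto f_c(t):=c^\top e^{-(A+\sigma'I)t}B
$$

is a bijection from $\mathbb R^{N+1}$ onto $E(a_0+\sigma',\dots,a_N+\sigma')$. It follows that

$$
|y|_*:=\max\Big\{c^\top y:\ \sup_{t\ge0}|f_c(t)|\le1\Big\}
$$

is a norm on $\mathbb R^{N+1}$.

Let $\hat\zeta_j=(\hat u_1(t_j),\dots,\hat u_N(t_j),U_{j-1})^\top$. Let $M_j$ be the matrix with columns $e^{A(t_{j+r}-t_{j+l})}B$, $0\le l\le r$. At time $t_j$, the controller plans the next $r+1$ input jumps $v^j=(v^j_0,\dots,v^j_r)$ so as to minimize $|y_j|_*$, and applies the first one:

$$
y_j=e^{A(t_{j+r}-t_j)}\hat\zeta_j+M_jv^j,\qquad U_j=U_{j-1}+v^j_0.\tag{7}
$$

Among minimizers, it takes the one of least Euclidean norm.

By the interpolation property, the matrix in (6) is invertible and $M_j$ has full column rank. Since the gaps range over a compact set, the inverse of the former and a left inverse of the latter are bounded uniformly over all schedules.

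### 3.2 Closed-Loop Stability

**Lemma 3.** *The error $\tilde u=u-\hat u$ satisfies $\|\tilde u[t]\|\le Ce^{a_{N+1}t}\|\tilde u[0]\|$.*

*Proof:* Between corrections, $\tilde u$ solves (1) with zero input. The modes $n>N$ are never corrected, so $\tilde u_n(t)=e^{a_nt}\tilde u_n(0)$ for these modes. By the Cauchy–Schwarz inequality, they contribute at most $Ce^{a_{N+1}t}\|\tilde u[0]\|$ to $\tilde u(1,t)$ for $t\ge\eta$.

The numbers $\gamma_n-\tilde u_n(t_j^-)$, $n\le N$, solve (6) with these contributions as right-hand sides. The estimate therefore holds just after each correction. The first correction occurs by time $NT'$, and successive ones are at most $NT'$ apart, so it holds for all $t$. ∎

**Lemma 4.** *Let $\delta_j=t_{j+r}-t_{j+r-1}$. For every $y\in\mathbb R^{N+1}$,*

$$
\min_v|e^{A\delta_j}y+M_jv|_*\le e^{-\sigma'\delta_j}|y|_*.
$$

*Proof:* By duality, the minimum equals $c^\top e^{A\delta_j}y$ for some $c$ with $c^\top M_j=0$ and $\sup_{t\ge0}|f_c(t)|\le1$. The first condition says that $f_c$ vanishes at the $r+1$ points $t_{j+l}-t_{j+r}$. If $r=N$, then $c=0$ and we are done.

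Otherwise, suppose that the maximum of $|f_c|$ on $[-\delta_j,\infty)$ exceeds $1$. Since $f_c(-\delta_j)=0$, it is attained at some $\bar t\in(-\delta_j,0)$. Exactly $r$ of the above zeros lie to the left of $\bar t$, and the $l$-th nearest is within distance $lT'$. This contradicts Lemma 2 applied to $t\mapsto f_c(\bar t+T't)$.

Consequently $\tilde c=e^{(A+\sigma'I)^\top\delta_j}c$ satisfies $|f_{\tilde c}(t)|=|f_c(t-\delta_j)|\le1$ for $t\ge0$. Hence $c^\top e^{A\delta_j}y=e^{-\sigma'\delta_j}\tilde c^\top y\le e^{-\sigma'\delta_j}|y|_*$. ∎

**Theorem 1.** *Let $T>0$, $\sigma\ge0$ and $1\le r\le N$. Assume that $r=N$ or that (5) holds, and let $H>rT$. The controller (a)–(c) has preview $H$ and measures only samples of $u(1,t)$. There are $M>0$ and $\sigma_1>\sigma$ such that, for every $T$-schedule and all $u[0],\hat u[0]\in L^2(0,1)$,*

$$
\|u[t]\|+\|\hat u[t]\|+|U(t)|\le Me^{-\sigma_1t}\big(\|u[0]\|+\|\hat u[0]\|\big),\qquad t\ge0.
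$$

*In particular, $H^*(T,\sigma)\le rT$.*

*Proof:* Put $K=\|u[0]\|+\|\hat u[0]\|$ and fix $\sigma_1\in(\sigma,\sigma')$. By Lemma 3,

$$
\hat\zeta_j=e^{A(t_j-t_{j-1})}\big(\hat\zeta_{j-1}+Bv_0^{j-1}\big)+\omega_j,\qquad|\omega_j|\le CKe^{-\sigma't_j}.
$$

As usual in predictive control [17], we compare $v^j$ with the shifted plan $\bar v^j=(v_1^{j-1},\dots,v_r^{j-1},0)$. From (7),

$$
y_j=e^{A\delta_j}y_{j-1}+M_j(v^j-\bar v^j)+e^{A(t_{j+r}-t_j)}\omega_j.\tag{8}
$$

The minimality of $v^j$ and Lemma 4 give $|y_j|_*\le e^{-\sigma'\delta_j}|y_{j-1}|_*+C|\omega_j|$. Comparison with the zero plan gives $|y_0|+|v^0|\le CK$. Thus $e^{\sigma't_{j+r}}|y_j|_*\le CK(j+1)$. Since $j\le t_j/\eta$, we obtain $|y_j|\le CKe^{-\sigma_1t_j}$.

Applying the left inverse of $M_j$ to (8) gives a bound of the same form for $v^j-\bar v^j$. Any plan becomes zero after $r+1$ shifts, so such a bound holds for $v^j$ itself. By (7) it holds for $\hat\zeta_j$, and Lemma 3 then gives $|\zeta(t)|\le CKe^{-\sigma_1t}$.

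For $n>N$, equation (2) now yields

$$
|u_n(t)|\le e^{-\sigma_1t}\Big(|u_n(0)|+\frac{CK}{-a_n-\sigma_1}\Big).
$$

The right-hand side is square summable in $n$. Parseval's identity and Lemma 3 give the estimate. Taking $\hat u[0]=0$ proves the last assertion. ∎

## 4 Instability under Insufficient Preview

The result of this section is Theorem 2. We first show that Lemma 2 is nearly sharp: with somewhat fewer than $S_b$ zeros behind it, an exponential sum can drop to almost nothing within one step.

**Lemma 5.** *There is an absolute constant $S_0$ with the following property. Let $0<b_1<\dots<b_n$ and $S_b=\sum_i\tanh(b_i/2)\ge S_0$. Let $1/S_b\le\tau\le1/2$, and let $r$ be an integer with $0\le r\le S_b-101\sqrt{S_b}\ln^{3/2}S_b$. Then there is $g\in E(b)$ such that*

$$
g(0)=1,\qquad(-1)^{l+1}g(-\tau-l)>0\ \ (l=0,\dots,r),\qquad|g(t)|\le\frac1{S_bt^2}\ \ (t\ge1).
$$

*Proof:* Write $S$ for $S_b$ in this proof. All inequalities are asserted for $S$ larger than an absolute constant. We construct $g$ as a sine times a rapidly decaying Laplace transform, plus a small remainder.

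*Step 1: Parameters.* Set $\ell=\ln S$ and

$$
L=100\sqrt S\,\ell^{3/2},\quad x_*=\sqrt{L/S},\quad\Gamma=Lx_*,\quad\theta_0=\frac{x_*}4,\quad m=\Big\lfloor\frac\Gamma{12\ell}\Big\rfloor.
$$

Then $x_*<1$, $\Gamma\ge S^{1/4}$, $m\le Sx_*^3/(12\ell)$, and $m\theta_0\ge196\ell^2$. Choose $t_*\in\tau/2+2\mathbb Z$ with $S-L-2<t_*\le S-L$. Note that $t_*>r+\tau$.

With $s_i=\tanh(b_i/2)$, define

$$
\Pi(w)=\prod_i\frac{1+s_iw}{1-s_iw},\qquad\theta(x)=2\operatorname{artanh}x,\qquad W(x)=\Pi(x)e^{-t_*\theta(x)}.
$$

For $0<x<1$, convexity gives $2Sx\le\ln\Pi(x)\le S\theta(x)$. For $x\le1/2$ we have $\theta(x)\le2(x+x^3)$, and hence $\ln W(x)\ge2Lx-2Sx^3$. Therefore

$$
W\le e^{(L+2)\theta}\ \text{ on }(0,1),\qquad W\ge e^{2\Gamma/3}\ \text{ on }[0.4x_*,\,0.5x_*].\tag{9}
$$

*Step 2: A polynomial with a sharp drop.* Let $\Delta=4m/\theta_0$ and

$$
P(t)=\frac{\mathsf T_m(1-2(t-1)/\Delta)}{\mathsf T_m(1+2/\Delta)}.
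$$

Then $P(0)=1$, and the zero set $Z$ of $P$ consists of points $1<z_1<\dots<z_m$. The denominator is at least

$$
\tfrac12(1+2/\sqrt\Delta)^m\ge\tfrac12e^{\sqrt{m\theta_0}/2}\ge\tfrac12S^7.
$$

For $t\ge1$, the modulus of the numerator is at most $\max\{1,(\theta_0t/m)^m\}\le e^{\theta_0t/2}$. Since $t^2e^{-\theta_0t/2}\le3/\theta_0^2\le S/2$, we get

$$
e^{-\theta_0t}|P(t)|\le S^{-6}t^{-2},\qquad t\ge1.\tag{10}
$$

*Step 3: A Laplace transform with the same zeros.* Let $x_0=\tanh(\theta_0/2)$, so that $1/S<x_0<0.4x_*$. For a real polynomial $p$ of degree at most $m$, put

$$
Y(w)=\frac{p(w)}{(1+w)^{m+6}},\qquad J(t)=\int_{x_0}^1W(x)Y(x)e^{-t\theta(x)}dx,\qquad t>-t_*.
$$

Choose $p\ne0$ so that $J$ vanishes on $Z$.

This $p$ changes sign $m$ times in $(x_0,1)$. Indeed, if it had $k<m$ sign changes, some combination of $e^{-z_1\theta(x)},\dots,e^{-z_{k+1}\theta(x)}$ would have exactly the same ones. Its integral against $WY$ would be nonzero, which contradicts $J|_Z=0$. We may thus normalize $p(w)=\prod_{k=1}^m(w-x_k)$, with $x_0<x_1<\dots<x_m<1$. In particular,

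$$
|Y(w)|\le|1+w|^{-6}\qquad\text{for }\operatorname{Re}w\ge0.\tag{11}
$$

To bound $|J(0)|$ from below, let $\Phi(\theta)=1+\sum_lc_le^{-z_l\theta}$ vanish at the points $\theta_k=\theta(x_k)$, $1\le k\le m$. Then

$$
J(0)=\int_{x_0}^1W(x)Y(x)\Phi(\theta(x))\,dx,
$$

and the integrand does not change sign. Apply Lemma 1(i) to the exponents $(0,\frac1m,\dots,\frac mm)$ and $(0,z_1,\dots,z_m)$, with the normalization point translated from $0$ to a large $X$. Letting $X\to\infty$ gives

$$
|\Phi(\theta)|\ge\prod_{k=1}^m\big|1-e^{-(\theta-\theta_k)/m}\big|.
$$

The points of $[0.4x_*,0.5x_*]$ at distance at least $1/S$ from $x_1,\dots,x_m$ form a set of measure at least $0.1x_*-2m/S\ge1/S$. On that set, $|Y|\ge S^{-m}2^{-m-6}$ and $|\Phi(\theta(x))|\ge S^{-2m}$. By (9),

$$
|J(0)|\ge e^{2\Gamma/3-4m\ell}\ge e^{\Gamma/3}.\tag{12}
$$

*Step 4: Comparison of $J$ with $P$.* The points $x_1,\dots,x_m$ divide $(x_0,1)$ into intervals $I_0,\dots,I_m$. Let $J_k(t)=\int_{I_k}W|Y|e^{-t\theta}dx$, so that $J=\sum_k\pm J_k$. Define

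$$
D(t)=\det[J_k(z_l)]_{k,l=0}^m,\qquad z_0:=t.
$$

By multilinearity, $D(t)$ is the integral of $\det[e^{-\vartheta_kz_l}]$ against a positive measure on the connected set $\prod_k\theta(I_k)$ of vectors $\vartheta$. The integrand equals $F_{\vartheta,Z}(t)$ times its value at $t=0$. That value never vanishes, so it has constant sign. Hence $D(0)\ne0$, and $D(t)/D(0)$ is an average of the functions $F_{\vartheta,Z}(t)$.

Since $D(0)\ne0$, a combination of the $J_k$ is determined by its values on $\{0\}\cup Z$. Thus $J/J(0)=D/D(0)$.

Every $\vartheta_k$ exceeds $\theta_0$. For the exponents $\vartheta^h=(\theta_0-mh,\dots,\theta_0-h,\theta_0)$, we have

$$
F_{\vartheta^h,Z}(t)=e^{-\theta_0t}\prod_{l=1}^m\frac{e^{ht}-e^{hz_l}}{1-e^{hz_l}}\longrightarrow e^{-\theta_0t}P(t)\qquad\text{as }h\downarrow0.
$$

For $t\le0$, all these functions are positive and $P(t)\ge1$. Lemma 1(i) and (10) now give

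$$
\frac{J(t)}{J(0)}\ge e^{\theta_0|t|}\ \ (-t_*<t\le0),\qquad\Big|\frac{J(t)}{J(0)}\Big|\le S^{-6}t^{-2}\ \ (t\ge1).\tag{13}
$$

*Step 5: Return to $E(b)$.* Using the principal power, which is analytic off $[-1,1]$, define

$$
G(t)=\sum_i\operatorname*{Res}_{w=1/s_i}\ \Pi(w)Y(w)\Big(\frac{w-1}{w+1}\Big)^{t_*+t}.
$$

The poles are real and simple, and $(1-s_i)/(1+s_i)=e^{-b_i}$. Hence $G\in E(b)$.

For $t>-t_*$, apply the residue theorem in the half-plane $\operatorname{Re}w>1/S$ slit along $[1/S,1]$. The integrand is $O(|w|^{-6})$ at infinity and bounded near $1$. On the upper and lower sides of the slit, the power equals $e^{-(t_*+t)\theta(x)}e^{\pm i\pi(t_*+t)}$. Therefore

$$
G(t)=\frac{\sin\pi(t+\tau/2)}\pi\Big(J(t)+\int_{1/S}^{x_0}WYe^{-t\theta}dx\Big)-\frac1{2\pi}\int_{\mathbb R}\Pi Y\Big(\frac{w-1}{w+1}\Big)^{t_*+t}dy,
$$

where $w=1/S+iy$ in the last integral.

On this line, $|\Pi(w)|\le\Pi(1/S)\le e^3$, and the modulus of the power is at most $\exp\big(-2(t_*+t)/(S|1+w|^2)\big)$. Using (11) and $e^{-2v}\le\min\{1,v^{-2}\}$ for $v>0$, the last term is bounded by $11$. For $t>0$, it is also bounded by $11S^2/t^2$.

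On $[1/S,x_0]$ we have $2/S\le\theta\le\theta_0$ and, by (9), $W\le e^{\Gamma/4+1}$. The integral over this segment is thus bounded by $e^{\Gamma/4+1}e^{\theta_0|t|}$ for $t\le0$, and by $e^{\Gamma/4+1}S^2/t^2$ for $t>0$.

Dividing by $J(0)$ and using (12), we obtain

$$
g_0(t):=\frac{\pi G(t)}{J(0)}=\sin\big(\pi(t+\tau/2)\big)\frac{J(t)}{J(0)}+R_0(t),
$$

where $|R_0(t)|\le S^{-6}e^{\theta_0|t|}$ for $-t_*<t\le0$, and $|R_0(t)|\le S^{-6}t^{-2}$ for $t>0$.

At $t=0$ and at $t=-\tau-l$, the sine has modulus $\sin(\pi\tau/2)\ge1/S$. Its sign at $-\tau-l$ is $(-1)^{l+1}$. By (13), $g_0$ has the required signs, $g_0(0)\ge1/(2S)$, and $|g_0(t)|\le2S^{-6}t^{-2}$ for $t\ge1$. Take $g=g_0/g_0(0)$. ∎

We now use Lemma 5 to build a schedule that defeats any given controller.

**Theorem 2.** *There is an absolute constant $S_1$ with the following property. Suppose that $S=S(T,\sigma)\ge S_1$ and*

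$$
0\le H\le T\big(S-103\sqrt S\ln^{3/2}S\big).
$$

*Put $k=\lceil\sqrt S\rceil$. For every controller with preview $H$, and every $u[0]$ outside a fixed closed hyperplane of $L^2(0,1)$, there is a schedule with all gaps in $\{(1-1/k)T,\,T\}$ along which*

$$
e^{\sigma t_j}\|u[t_j]\|\ge c\rho^j,\qquad j\ge0,
$$

*for some $c>0$ and $\rho>1$.*

*Proof:* Let $\delta=T/k$, $T_0=T-\delta$, $\tau=\delta/T_0=1/(k-1)$, and $r=\lfloor H/T_0\rfloor$. Let $b$ list the positive numbers $b_n=a_n+\sigma$. Concavity gives

$$
S':=\sum_n\tanh(b_nT_0/2)\in[S-\sqrt S,\,S].
$$

Moreover $r\le H/T+2\sqrt S$. For large $S_1$, Lemma 5 therefore applies to the exponents $b_nT_0$ with these $r$ and $\tau$.

We construct the schedule in stages. At stage $j$, the instants $t_0,\dots,t_{j+r}$ have been fixed, together with a nonzero $f_j\in E(b)$ that vanishes at $t_j,\dots,t_{j+r}$. All gaps will be at least $T_0$, and $(r+1)T_0>H$. Hence $U_0,\dots,U_j$ are already determined at this stage, however the schedule is continued.

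*A quantity the controller cannot change.* For $f=\sum_nc_ne^{-b_nt}$, define

$$
X_j(f)=\sum_nc_ne^{-a_nt_j}\Big(\frac{a_nu_n(t_j)}{\beta_n}+U_j\Big).
$$

By (2), $e^{-a_nt}(a_nu_n/\beta_n+U)$ is constant between updates. Consequently,

$$
X_{j+1}(f)=X_j(f)+(U_{j+1}-U_j)e^{\sigma t_{j+1}}f(t_{j+1}).\tag{14}
$$

Also, $U_j$ drops out of $X_j(f)$ whenever $f(t_j)=0$.

*Initialization.* Take $t_i=iT$ for $i\le r$. The function in Lemma 5 has at least $r+1$ zeros, so $\dim E(b)\ge r+2$ and a suitable $f_0$ exists. It has at least two nonzero coefficients, and at most one $a_n$ is zero. Thus $X_0(f_0)$ is a nonzero bounded linear functional of $u[0]$, independent of the controller. Its kernel is the excluded hyperplane.

*An auxiliary function.* At stage $j$, write $\bar t=t_{j+r}$. The two candidates for the next instant are $\bar t+T_0$ and $\bar t+T$. Measured backwards from $\bar t+T$ in units of $T_0$, the points $\bar t+T_0,\,t_{j+r},\dots,t_{j+1}$ lie at distances at least $\tau,\tau+1,\dots,\tau+r$, respectively.

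The function in Lemma 5 has a zero in $(-\tau,0)$, and one in $(-\tau-l,-\tau-l+1)$ for each $1\le l\le r$. Apply Lemma 1(ii) with $\Sigma=\{1,1+\tau,1+2\tau,\dots\}$, and then undo the time scaling. We obtain $g_j\in E(b)$ that vanishes at $t_{j+1},\dots,t_{j+r}$ and at $\bar t+T_0$, equals $1$ at $\bar t+T$, and satisfies

$$
\sum_{i\ge2k-1}|g_j(\bar t+i\delta)|\le\frac{1+1/\tau}{S'}=\frac k{S'}<\frac12.
$$

Up to translation, only finitely many patterns of instants occur, and we fix one such function for each pattern. Hence there is $\rho\in(1,e^{\delta\min b_n})$, independent of the stage, with

$$
2\sum_{i\ge2k-1}\rho^i|g_j(\bar t+i\delta)|\le1.\tag{15}
$$

*Choice of the next instant.* Define a norm on $E(b)$ by

$$
V_t(f)=\sum_{i\ge k}\rho^i|f(t+i\delta)|.
$$

Split $f_j=f^{\rm s}+f^{\rm l}$, where $f^{\rm s}=f_j(\bar t+T)g_j$. Both parts vanish at $t_{j+1},\dots,t_{j+r}$. In addition, $f^{\rm s}(\bar t+T_0)=0$ and $f^{\rm l}(\bar t+T)=0$. Since $T=k\delta$, $T_0=(k-1)\delta$ and $k\ge2$, inequality (15) gives

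$$
\begin{aligned}
\rho\big(V_{\bar t+T_0}(f^{\rm s})+V_{\bar t+T}(f^{\rm l})\big)&\le\sum_{i\ge2k-1}\rho^i\big(|f_j|+2|f^{\rm s}|\big)(\bar t+i\delta)\\
&\le\sum_{i\ge2k-1}\rho^i|f_j(\bar t+i\delta)|+|f_j(\bar t+k\delta)|\le V_{\bar t}(f_j).
\end{aligned}
$$

On the other hand, $|X_j(f_j)|\le|X_j(f^{\rm s})|+|X_j(f^{\rm l})|$. We can therefore choose $(t_{j+r+1},f_{j+1})$ to be either $(\bar t+T_0,f^{\rm s})$ or $(\bar t+T,f^{\rm l})$, so that $f_{j+1}\ne0$ and

$$
\frac{|X_j(f_{j+1})|}{V_{t_{j+r+1}}(f_{j+1})}\ge\rho\,\frac{|X_j(f_j)|}{V_{t_{j+r}}(f_j)}.
$$

Since $f_{j+1}(t_{j+1})=0$, equation (14) gives $X_{j+1}(f_{j+1})=X_j(f_{j+1})$, whatever $U_{j+1}$ is. By induction, the ratio $|X_j(f_j)|/V_{t_{j+r}}(f_j)$ is at least $\rho^j$ times its positive initial value.

*Growth of the state.* Let $c_n$ be the coefficients of $f_j$. Using $f_j(t_j)=0$, $t_{j+r}-t_j\le rT$, and the equivalence of norms on $E(b)$, we get

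$$
|X_j(f_j)|=e^{\sigma t_j}\Big|\sum_nc_ne^{-b_nt_j}\frac{a_nu_n(t_j)}{\beta_n}\Big|\le Ce^{\sigma t_j}\|u[t_j]\|\,V_{t_{j+r}}(f_j).
$$

This proves the theorem. ∎

**Remark 1.** The proof uses only the fact that $U_j$ is determined by $u[0]$ and $t_0,\dots,t_{j+r}$. It therefore also covers controllers that are told a fixed number of future instants. For example, knowing the length of the coming interval is not enough once $S$ exceeds an absolute constant.

## 5 The Minimal Preview

Theorems 1 and 2 combine into the main result.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for all $\varepsilon,\lambda,q,T>0$ and $\sigma\ge0$,*

$$
\Big|\frac{H^*(T,\sigma)}T-S\Big|\le C_0\Big(1+\sqrt S\ln^{3/2}(2+S)\Big),
$$

*where $S$ is given by (3). The estimate also holds if Definition 1 is restricted to controllers that measure only the samples $u(1,t_j)$.*

*Proof:* The case $N=0$ is trivial. Otherwise, take $\kappa^2=\ln(2+S)/(2+S)$. The least integer satisfying (5) is $S+O\big(\sqrt{(2+S)\ln(2+S)}\big)$. Apply Theorem 1 with the smaller of this integer and $N$ to get the upper bound. For large $S$, Theorem 2 gives the lower bound. For bounded $S$, it follows from $H^*\ge0$ after enlarging $C_0$. ∎

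The law can be inverted to give the largest diameter that a given preview permits, $T^*(H)=\sup\{T:H^*(T,\sigma)\le H\}$.

**Corollary 1.** *Fix $\varepsilon$ and $q$. Let $\Lambda=\lambda+\sigma\to\infty$, and let $H$ depend on $\Lambda$.*

*(i) If $H\Lambda^{3/2}\to\infty$ and $H\Lambda^{1/2}\to0$, then $T^*(H)\sim\sqrt{3\pi H}\,\varepsilon^{1/4}\Lambda^{-3/4}$.*

*(ii) If $H\Lambda^{1/2}\to\infty$, then $T^*(H)\sim\pi H\sqrt{\varepsilon/\Lambda}$.*

*Proof:* Since $(n-1)\pi<\nu_n<n\pi$, comparison of (3) with an integral gives

$$
\Big|S-\frac1\pi\sqrt{\frac\Lambda\varepsilon}\int_0^1\tanh\frac{\Lambda T(1-x^2)}2\,dx\Big|\le\tanh\frac{\Lambda T}2.\tag{16}
$$

Let $T$ be $c$ times the asserted value, for a fixed $c>0$. In case (i), $\Lambda T\to0$ and $S\sim\Lambda^{3/2}T/(3\pi\sqrt\varepsilon)\to\infty$, so Theorem 3 gives $H^*\sim c^2H$. In case (ii), $\Lambda T\to\infty$ and $S\sim\sqrt{\Lambda/\varepsilon}/\pi$, so $H^*\sim cH$. Since $H^*$ is nondecreasing in $T$, taking $c$ on either side of $1$ proves both claims. ∎

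**Corollary 2.** *Consider a finite-dimensional linear plant with one input. Assume that its eigenvalues with real part at least $-\sigma$ are real, simple and controllable. Define $H^*$ as in Definition 1, and $S$ by summing (3) over these eigenvalues. Then the estimate of Theorem 3 holds.*

*Proof:* The corresponding modal coordinates satisfy $\dot u_n=a_nu_n+\beta_nU$ with $\beta_n\ne0$, which is all that Theorem 2 uses. In Theorem 1, replace the observer by the exact state. The remaining subsystem is driven by $U$ and has a decay rate greater than $\sigma$. ∎

**Example.** Take $\varepsilon=1$, $\sigma=0$ and any $q>0$. The table evaluates (16), and (5) with $\kappa=0.1$. Any preview $H>rT$ suffices.

| $\lambda$ | $T$ | Unstable modes $N$ | $S$ | Sufficient $r$ |
|---|---|---|---|---|
| $10^6$ | $10^{-6}$ | 318 | $100.5\pm0.5$ | 145 |
| $10^8$ | $10^{-9}$ | 3183 | $106.0\pm0.1$ | 151 |

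The second plant has ten times as many unstable modes, yet almost the same number of announced instants suffices.

**Remark 2.** The law is asymptotic. Its constants have not been optimized, and the lower bound is informative only for values of $S$ much larger than those in the table. Theorem 1 assumes an exact model and exact measurements, and its constant $M$ depends on the plant and the design.

## 6 Conclusion

For a class of reaction-diffusion PDEs under zero-order-hold boundary control, the preview needed to stabilize all schedules of diameter $T$ has been shown to be asymptotic to $T\sum_{a_n>0}\tanh(a_nT/2)$ as the sum grows. A predictive controller using sampled collocated measurements attains this value to leading order. With a fixed fraction less preview and a large enough sum, every deterministic controller fails on some nearly periodic schedule. The exact order of the error term, and the corresponding law for complex poles or several inputs, remain open.
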